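# Deep Linear Networks Arbitrarily Close to Weight Decay Can Have $2^{\Theta(n)}$ Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta, Chen, Tang and Hauenstein removed the flat minima of deep linear networks by giving each weight its own $L_2$ penalty. For $H$ hidden layers and $n$ weights, they bounded the number of isolated stationary points by $(2H+1)^n$, and they observed far fewer. We determine how far this bound can be lowered, up to a constant factor in the exponent, when $H\ge2$ and all layers have the same width $d\ge 2$. It can be replaced by $9^n$. It cannot be replaced by anything below $2^{n/1200}$, even if one counts only nondegenerate local minima with pairwise different loss values. The lower bound holds for every input matrix of full row rank and almost every target matrix. It is attained on an open set of penalties, which can be taken arbitrarily small and arbitrarily close to uniform. The construction raises the penalty slightly on one set of weights that does not depend on the data, and an Euler class then forces the minima to exist.

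## I. Introduction

The square loss of a linear network is constant along large families of weights. Weight decay leaves some of these families intact, because it is invariant under rotations of each hidden layer. Mehta, Chen, Tang and Hauenstein [1] broke this symmetry with a separate penalty coefficient for each weight. For almost all coefficients the stationary points are then isolated, and it makes sense to count them.

The counts reported in [1] lie far below the bounds proved there. One network with 12 weights has 2537 complex stationary points, of which at most 73 were found to be real, against a Bézout bound of $3^{12}$. One might therefore hope that the number of local minima is subexponential in the number of weights, at least for generic data and for the nearly uniform penalties suggested in [1, Remark 2]. We show that this fails once there are two hidden layers.

### A. Deep Linear Networks and Their Regularization

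Consider a network with widths $d_0=d_x,d_1,\dots,d_H,d_{H+1}=d_y$ and weight matrices $W_i\in\mathbb R^{d_i\times d_{i-1}}$. We index the weights $w_e$ by the edges $e$ of the network and put

$$n=\sum_{i=1}^{H+1}d_id_{i-1},\qquad k=\min_{0\le i\le H+1}d_i,\qquad \mu(W)=W_{H+1}\cdots W_1 .$$

We call $\mu(W)$ the *end-to-end matrix*. For data $X\in\mathbb R^{d_x\times m}$, $Y\in\mathbb R^{d_y\times m}$ and positive penalties $\Lambda=(\lambda_e)$, let

$$\bar{\mathcal L}(W)=\tfrac12\|\mu(W)X-Y\|_F^2,\qquad \mathcal L^\Lambda(W)=\bar{\mathcal L}(W)+\tfrac12\sum_e\lambda_ew_e^2. \tag{1}$$

This normalization gives the gradient equations of [1]. *Weight decay* is the case in which all $\lambda_e$ equal one number $\lambda$, and we then write $\mathcal L^\lambda$.

A *sign change* assigns $\tau_v=\pm1$ to each neuron, with $\tau_v=1$ at inputs and outputs, and multiplies the weight of each edge $uv$ by $\tau_u\tau_v$. Sign changes preserve (1), so minima related by them should be counted once.

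We use the following condition on $(X,Y,\lambda)$.

> **(R)** Some global minimizer of $\mathcal L^\lambda$ has an end-to-end matrix of rank $k$.

If $XX^\top$ is invertible and $\operatorname{rank}YX^\top\ge k$, then (R) holds for all sufficiently small $\lambda$. Indeed, by the Eckart–Young theorem, the least square error among matrices of rank less than $k$ strictly exceeds $\min\bar{\mathcal L}$, while $\min\mathcal L^\lambda\to\min\bar{\mathcal L}$ as $\lambda\to0$.

### B. Earlier Works on Regularized Loss Surfaces

Without regularization, every local minimum of a deep linear network is global under mild assumptions [2], [3]. Weight decay changes the stationary points [4] and makes the origin a local minimum when $H\ge2$ [5]. For $X=I$, Chen, Jiang and Wang [6] classified all stationary points with one penalty per layer. Their classification leaves at most one locally minimal loss value for each rank, hence at most $k+1$ such values. Also for $X=I$, Kamber and Parhi [7] proved that weight decay has a unique optimal end-to-end matrix for almost every target.

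Less is known with one penalty per weight. Besides the bound $(2H+1)^n$, the paper [1] gives a computed example with two locally minimal values. Bottman, Cooper and Lerario [8] extended generic nondegeneracy to smooth nonlinear networks. Bharadwaj and Hoşten [9] lowered the upper bound to $(1+4d_y)^{d_1}$ for one hidden layer and one generic data point. We know of no earlier lower bound for (1) that is exponential in $n$ as the width grows.

In other models, exponentially many local minima have been obtained from specially designed instances. Examples are a single nonlinear neuron [10] and factorized matrix completion [11]. Spurious minima of sparse networks were constructed in [12].

Our main tool comes from real enumerative geometry. Okonek and Teleman [13] and Finashin and Kharlamov [14] used Euler classes on the Grassmannian of real 2-planes to force many real lines on hypersurfaces. Fehér and Matszangosz [15] obtained lower bounds of the same kind for Schubert problems with even dimensions. The Euler number that we need is a coefficient of a graph polynomial in the sense of Alon and Tarsi [16]. The new steps are to find such an enumerative problem among the minima of weight decay and to make its Euler number exponential in $k^2$.

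### C. Our Contribution

1. Let $H\ge2$ and $k\ge2$. We construct a set $Z$ of edges that depends only on the widths. Suppose that $XX^\top$ is invertible. For almost every $Y$ satisfying (R), any increase of the penalties on all edges of $Z$ breaks the set of global minima of weight decay into at least $2^{\lfloor H/2\rfloor k^2/300}$ separate pieces.
2. Under the same assumptions, almost every sufficiently small further perturbation of the penalties produces at least that many nondegenerate local minima. They have different loss values and compute different linear maps (Theorem 2).
3. For every architecture and all data, (1) has at most $9^n$ isolated complex stationary points (Theorem 3). For constant width $d\ge2$ and $H\ge2$, the largest possible number of nondegenerate local minima is therefore $2^{\Theta(n)}$, uniformly in depth and width (Corollary 1).

Section II describes the minima of weight decay, and Section III shows how to turn pieces of that set into isolated minima. Section IV solves the enumerative problem. Section V proves the two bounds, and Section VI discusses their scope.

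## II. Geometric Interpretation of the Minima of Weight Decay

### A. The Global Minima Are a Family of Orthonormal Frames

Let $\mathcal M_k$ be the manifold of $d_y\times d_x$ matrices of rank $k$. Its dimension is $k(d_x+d_y-k)$. On a manifold, "null" and "almost every" refer to Lebesgue measure in charts.

A tuple $W$ is *balanced* if

$$W_{i+1}^\top W_{i+1}=W_iW_i^\top\qquad(1\le i\le H). \tag{2}$$

Let $\mathcal O(M)$ be the set of balanced tuples with $\mu(W)=M$. The following description is standard; compare [6].

**Proposition 1.** *Every real stationary point of $\mathcal L^\lambda$ is balanced. If $M\in\mathcal M_k$ has thin singular value decomposition $M=US^{H+1}V^\top$, then $\mathcal O(M)$ consists of the tuples*

$$W_i=Q_iSQ_{i-1}^\top,\qquad Q_0=V,\quad Q_{H+1}=U, \tag{3}$$

*where $Q_i\in\mathbb R^{d_i\times k}$, $1\le i\le H$, are arbitrary matrices with orthonormal columns.*

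*Proof.* With $E=\mu(W)XX^\top-YX^\top$, we have

$$\nabla_i\bar{\mathcal L}:=\frac{\partial\bar{\mathcal L}}{\partial W_i}=(W_{H+1}\cdots W_{i+1})^\top E\,(W_{i-1}\cdots W_1)^\top. \tag{4}$$

Hence $(\nabla_i\bar{\mathcal L})W_i^\top=W_{i+1}^\top\nabla_{i+1}\bar{\mathcal L}$. At a stationary point $\nabla_i\bar{\mathcal L}=-\lambda W_i$, which gives (2).

For $W\in\mathcal O(M)$, repeated use of (2) gives $M^\top M=(W_1^\top W_1)^{H+1}$, so $W_1^\top W_1=VS^2V^\top$. Whenever $W_i^\top W_i=Q_{i-1}S^2Q_{i-1}^\top$, the matrix $Q_i=W_iQ_{i-1}S^{-1}$ has orthonormal columns and $W_i=Q_iSQ_{i-1}^\top$. Equation (2) continues the induction, and $\mu(W)=M$ forces $Q_{H+1}=U$. The converse follows by substitution. ∎

The next statement lets us replace "almost every $M$" by "almost every $Y$". Its uniqueness part is related to [7].

**Proposition 2.** *Fix $X$ with $XX^\top$ invertible, a number $\lambda>0$, and a null set $\mathcal E\subset\mathcal M_k$. For almost every $Y$ satisfying (R), the set of global minimizers of $\mathcal L^\lambda$ is $\mathcal O(M)$ for a single $M\in\mathcal M_k\setminus\mathcal E$.*

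*Proof.* The function $Y\mapsto\min_W\mathcal L^\lambda(W)-\frac12\|Y\|_F^2$ is finite and is a minimum of affine functions. It is therefore concave and differentiable almost everywhere. Each minimizer $W$ supplies the supergradient $-\mu(W)X$. Since $X$ has full row rank, all minimizers share one end-to-end matrix $M$ for almost every $Y$. Under (R), it lies in $\mathcal M_k$.

For any $M'\in\mathcal M_k$, the loss has the constant value

$$\tfrac12\|M'X-Y\|_F^2+\tfrac{\lambda(H+1)}2\operatorname{tr}\big[(M'^\top M')^{1/(H+1)}\big]=\phi(M')-\langle M',YX^\top\rangle+\tfrac12\|Y\|_F^2$$

on $\mathcal O(M')$. Here $\phi$ does not depend on $Y$, and it is smooth on $\mathcal M_k$ because the rank is constant. By Proposition 1 the minimizers form exactly $\mathcal O(M)$, and $M$ minimizes the displayed function on $\mathcal M_k$. Thus

$$YX^\top=\operatorname{grad}\phi(M)+\nu$$

for some $\nu$ normal to $\mathcal M_k$ at $M$.

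The right side is a smooth map on the normal bundle of $\mathcal M_k$, which has dimension $d_xd_y$. The part of this bundle over $\mathcal E$ is null, so its image in $\mathbb R^{d_y\times d_x}$ is null. The preimage of that image under the linear surjection $Y\mapsto YX^\top$ is null as well. ∎

### B. A Triangular Normal Form

In this subsection $d_1=\dots=d_H=k$. Let $\mathcal T_k$ be the group of lower triangular $k\times k$ matrices with positive diagonal. Write $\widehat W_i$ for the first $k$ columns of $W_i$, so that $\widehat W_i=W_i$ for $2\le i\le H$.

For almost every $M\in\mathcal M_k$, the first $k$ columns of $M$ are independent. Every invertible matrix is uniquely an orthogonal matrix times an element of $\mathcal T_k$. Choosing $Q_1,\dots,Q_H$ successively in (3), we obtain a unique tuple $T=T(M)\in\mathcal O(M)$ with $\widehat T_1,T_2,\dots,T_H\in\mathcal T_k$. The points of $\mathcal O(M)$ are then

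$$W_i=R_iT_iR_{i-1}^\top,\qquad R_1,\dots,R_H\in O(k),\quad R_0=I,\quad R_{H+1}=I, \tag{5}$$

and the $R_i$ are uniquely and continuously determined by $W$.

**Proposition 3.** *Let $2\le i\le H$ and let $\mathcal E\subset\mathcal T_k$ be null. Then $T_i(M)\notin\mathcal E$ for almost every $M\in\mathcal M_k$.*

*Proof.* Let $\mathcal P$ be the manifold of pairs $(T_1,U')$, where $T_1=[\widehat T_1\ \ T']\in\mathbb R^{k\times d_x}$ with $\widehat T_1\in\mathcal T_k$, and $U'\in\mathbb R^{d_y\times k}$ has orthonormal columns. Then $\dim\mathcal P=k(d_x+d_y-k)$. Consider the smooth map

$$\pi:\mathcal P\to\mathcal M_k,\qquad \pi(T_1,U')=U'(T_1T_1^\top)^{H/2}T_1 .$$

If $T_1(M)=Q_1SV^\top$, then $M=\pi(T_1(M),UQ_1^\top)$.

By Cholesky factorization, both $A\mapsto AA^\top$ and $A\mapsto A^\top A$ are diffeomorphisms from $\mathcal T_k$ onto the positive definite matrices. In particular, $T_1\mapsto T_1T_1^\top=\widehat T_1\widehat T_1^\top+T'T'^\top$ is a submersion. The recursion $T_{j+1}^\top T_{j+1}=T_jT_j^\top$ from (2) therefore defines $T_i$ as a submersion $\mathcal P\to\mathcal T_k$.

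The preimage of $\mathcal E$ under this submersion is null. Its image under $\pi$ is null because the dimensions agree, and this image contains every $M$ with $T_i(M)\in\mathcal E$. ∎

## III. Flat Minima and Their Regularization

### A. Raising the Penalty on a Set of Weights

For a set $Z$ of edges, put

$$\mathcal O_Z(M)=\{W\in\mathcal O(M): w_e=0\text{ for all }e\in Z\}.$$

Suppose that the minimizers of $\mathcal L^\lambda$ form $\mathcal O(M)$ and that

$$\lambda^0_e>\lambda\quad(e\in Z),\qquad \lambda^0_e=\lambda\quad(e\notin Z). \tag{6}$$

Then $\mathcal L^{\Lambda^0}(W)\ge\mathcal L^\lambda(W)\ge\min\mathcal L^\lambda$, with equality throughout exactly on $\mathcal O_Z(M)$. Consequently,

$$\operatorname{argmin}\mathcal L^{\Lambda^0}=\mathcal O_Z(M)\quad\text{whenever }\mathcal O_Z(M)\ne\emptyset. \tag{7}$$

We say that a set *splits into $N$ pieces* if it is a disjoint union of $N$ nonempty compact sets, each invariant under sign changes. Our task is to make $\mathcal O_Z(M)$ split into many pieces.

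We always include in $Z$ every edge entering a hidden neuron of index greater than $k$. In (3), row $j$ of $W_i$ vanishes exactly when row $j$ of $Q_i$ does, and column $j$ of $W_{i+1}$ then vanishes too. When studying $\mathcal O_Z(M)$, we may therefore assume that all hidden widths equal $k$.

*Example-1:* Put into $Z$ the off-diagonal positions of $W_i$ for every even $i\le H$. Suppose that the nonzero singular values of $M$ are distinct, as they are for almost every $M$. On $\mathcal O_Z(M)$, the absolute values on the diagonal of each such $W_i$ are an ordering of the diagonal of $S$. These orderings are locally constant and invariant under sign changes. They can be prescribed independently, by taking $Q_{i-1}=Q_i$ to be a permutation matrix. Hence $\mathcal O_Z(M)$ splits into $(k!)^{\lfloor H/2\rfloor}$ pieces.

This example gives an exponent of order $Hk\log k$. Reaching the order $Hk^2$ requires the construction of Section IV.

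### B. Generic Penalties Separate the Minima

Part (a) below is the regularity result of [1, Theorems 1 and 2]; see also [8]. We include a proof for the full Hessian at points with zero weights.

**Proposition 4.** *Suppose that $YX^\top$ has no zero entry. For almost every positive $\Lambda$:*

*(a) all real stationary points of $\mathcal L^\Lambda$ are nondegenerate;*

*(b) any two local minima with the same loss value differ by a sign change.*

*Proof.* Write $J$ for the Hessian of $\mathcal L^\Lambda$.

(a) Fix a set $\mathcal N$ of edges. A stationary point with support $\mathcal N$ satisfies $\psi(W_{\mathcal N})=\Lambda_{\mathcal N}$, where $\psi_e=-w_e^{-1}\partial_e\bar{\mathcal L}$. At a solution of this equation, the Jacobian of $\psi$ is $-\operatorname{diag}(W_{\mathcal N})^{-1}J_{\mathcal N\mathcal N}$. By Sard's theorem, for almost every $\Lambda_{\mathcal N}$ there are countably many solutions, and $J_{\mathcal N\mathcal N}$ is invertible at each.

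At each solution, $\det J$ is a polynomial in the remaining penalties. The coefficient of their product is $\det J_{\mathcal N\mathcal N}\ne0$, so this polynomial is nonzero almost everywhere. The exceptional set of $\Lambda$ is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. There are finitely many choices of $\mathcal N$.

(b) Consider the triples $(\Lambda,W,W')$ in which $W$ and $W'$ are nondegenerate local minima. By the implicit function theorem, they are covered by countably many graphs of analytic maps $\Lambda\mapsto(W(\Lambda),W'(\Lambda))$ over open balls. On one such ball, put

$$g(\Lambda)=\mathcal L^\Lambda(W(\Lambda))-\mathcal L^\Lambda(W'(\Lambda)).$$

If $g\not\equiv0$, its zero set is null and we discard it. Suppose that $g\equiv0$.

By stationarity, $0=\partial g/\partial\lambda_e=\frac12(w_e^2-w_e'^2)$. Analyticity gives constant signs $\sigma_e$ with $w'_e\equiv\sigma_ew_e$. Write this as $W'=\sigma\circ W$, where $\circ$ is the entrywise product. The two penalty terms agree, so

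$$\bar{\mathcal L}(\sigma\circ W(\Lambda))=\bar{\mathcal L}(W(\Lambda)).$$

Let $\mathcal N=\{e:w_e\not\equiv0\}$, and choose $\Lambda^1$ at which all these weights are nonzero. Differentiating the gradient equations there gives

$$\frac{\partial W_{\mathcal N}}{\partial\Lambda_{\mathcal N}}=-(J^{-1})_{\mathcal N\mathcal N}\operatorname{diag}(W_{\mathcal N}).$$

This matrix is invertible because $J$ is positive definite. Thus $W(\Lambda)$ fills an open subset of the coordinate space $\mathbb R^{\mathcal N}$, and $\bar{\mathcal L}(\sigma\circ W)=\bar{\mathcal L}(W)$ is a polynomial identity on that space.

The part of $\bar{\mathcal L}$ of degree $H+1$ is $-\langle\mu(W),YX^\top\rangle$. It has one monomial, with nonzero coefficient, for each path from an input to an output. Hence the product of the $\sigma_e$ along every such path in $\mathcal N$ is $1$. Moreover, every $e\in\mathcal N$ lies on such a path, since $\partial_e\bar{\mathcal L}=-\lambda^1_ew_e\ne0$ at $W(\Lambda^1)$.

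For a neuron $v$ met by $\mathcal N$, let $\tau_v$ be the product of the signs along a path in $\mathcal N$ from an input to $v$. It equals the product along any fixed path in $\mathcal N$ from $v$ to an output, so it is well defined. Put $\tau_v=1$ elsewhere. Then $\tau=1$ at inputs and outputs, and $\sigma_{uv}=\tau_u\tau_v$ on $\mathcal N$. So $W'(\Lambda)$ is a sign change of $W(\Lambda)$ throughout the ball. ∎

**Proposition 5.** *Suppose that $YX^\top$ has no zero entry and that $\operatorname{argmin}\mathcal L^{\Lambda^0}$ splits into $N$ pieces. For almost every $\Lambda$ in some neighborhood of $\Lambda^0$, the function $\mathcal L^\Lambda$ has at least $N$ nondegenerate local minima with pairwise different loss values and pairwise different end-to-end matrices.*

*Proof.* Take open $\delta$-neighborhoods $\Omega_1,\dots,\Omega_N$ of the pieces, with disjoint closures. They are invariant under sign changes. On their boundaries, $\mathcal L^{\Lambda^0}\ge\min\mathcal L^{\Lambda^0}+\gamma$ for some $\gamma>0$.

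For $\Lambda$ near $\Lambda^0$, we have $|\mathcal L^\Lambda-\mathcal L^{\Lambda^0}|<\gamma/2$ on all the closures. The minimum of $\mathcal L^\Lambda$ on each $\overline\Omega_t$ is then attained in $\Omega_t$. No two of these local minima differ by a sign change. By Proposition 4, for almost every such $\Lambda$ they are nondegenerate and have different values.

Finally, at a stationary point with $\mu(W)=M$, homogeneity of $\mu$ gives

$$\sum_e\lambda_ew_e^2=-\sum_ew_e\partial_e\bar{\mathcal L}=-(H+1)\langle MX-Y,MX\rangle .$$

Thus $M$ determines the loss value, and different values force different matrices. ∎

## IV. An Enumerative Problem with Many Real Solutions

In (3), each hidden neuron is a vector, namely a row of $Q_i$, and a zero weight is a bilinear condition on two such vectors. We group the neurons in pairs, so that the unknowns become 2-planes. The real solutions can then be counted with signs.

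Throughout this section, $s\ge1$ is an integer, $r=3s$ and $b=10s$.

### A. A Polynomial with a Large Coefficient

Let $\Gamma$ be the set of pairs $(j,l)\in\{1,\dots,r\}^2$ such that $j-l\equiv u\pmod r$ for some integer $u$ with $|u|<s$. Define

$$F(\xi,\eta)=\prod_{j<j'}(\xi_j-\xi_{j'})\prod_{l<l'}(\eta_l-\eta_{l'})\prod_{(j,l)\in\Gamma}(\xi_j-\eta_l).$$

This polynomial is homogeneous, and its degree in each variable is $(r-1)+(2s-1)=5s-2$. Fix a monomial $\xi^\alpha\eta^\beta$ whose coefficient $\kappa$ has the largest absolute value.

**Proposition 6.** $|\kappa|\ge 2^{4s^2-1}(9s)^{-3s}$.

*Proof.* Let $\omega=\exp(2\pi\sqrt{-1}/r)$, and evaluate $F$ at $\xi_j=\omega^j$, $\eta_l=-\omega^l$. Each of the first two products has modulus $r^{r/2}$. A factor of the third with $j-l\equiv u$ has modulus $2\cos(\pi u/(3s))$.

The product formula for the cosine shows that $\log\cos\theta$ is a concave function of $\theta^2$ for $|\theta|<\pi/2$. Comparing with the chord gives

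$$\log_2\big(2\cos(\pi t/3)\big)\ge1-t^2\qquad(|t|\le1).$$

The base-2 logarithm of the modulus of the third product is therefore at least

$$3s\sum_{|u|<s}\Big(1-\frac{u^2}{s^2}\Big)=4s^2-1 .$$

There are at most $(5s)^{6s}$ monomials, each of modulus $1$ at this point. Hence

$$|\kappa|\ge 2^{4s^2-1}(3s)^{3s}(5s)^{-6s}\ge 2^{4s^2-1}(9s)^{-3s}.\qquad∎$$

### B. Counting Orthogonal Planes

Put

$$p_j=b-2-2\alpha_j,\qquad q_l=b-2-2\beta_l .$$

These integers lie between $2$ and $b-2$. Fix $b'\ge b$. For $B,C\in\mathbb R^{b\times b}$ and $D\in\mathbb R^{b'\times b}$, let $\Sigma(B,C,D)$ be the set of tuples $(P_1,\dots,P_r,P'_1,\dots,P'_r)$ of 2-dimensional subspaces of $\mathbb R^b$ such that:

- **(i)** the $P_j$ are mutually orthogonal, and so are the $P'_l$;
- **(ii)** $P'_l\perp BP_j$ for all $(j,l)\in\Gamma$;
- **(iii)** each $P_j$ is orthogonal to the first $p_j$ rows of $D$, and each $P'_l$ is orthogonal to the first $q_l$ columns of $C$.

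We use two standard facts.

- If a smooth family of sections of a vector bundle is jointly transverse to the zero section, then almost every member is transverse to it [17, Ch. 2].
- Let an oriented bundle over a closed oriented manifold have rank equal to the dimension of the base. A transverse section then has finitely many zeros, and their signed count is the integral of the Euler class [18, §§11–12].

**Proposition 7.** *For almost every $(B,C,D)\in\mathcal T_b\times\mathbb R^{b\times b}\times\mathbb R^{b'\times b}$, the set $\Sigma(B,C,D)$ is finite and has at least $|\kappa|$ elements.*

*Proof.* **The bundle.** Let $\mathcal Q$ be the manifold of oriented 2-planes in $\mathbb R^b$. Sending an oriented orthonormal basis $(u,v)$ to $[u+\sqrt{-1}\,v]$ identifies $\mathcal Q$ with the smooth quadric $\{\sum_a z_a^2=0\}\subset\mathbb{CP}^{b-1}$. Taking real parts identifies the tautological complex line bundle with the tautological real plane bundle. The quadric has degree $2$ and complex dimension $b-2$, so the first Chern class $x$ of this line bundle satisfies

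$$\int_{\mathcal Q}x^{b-2}=\pm2,\qquad x^{b-1}=0. \tag{8}$$

On $\mathcal Q^{2r}$, denote the tautological bundles again by $P_j,P'_l$ and their classes by $x_j,y_l$. Identify each real bundle with its dual by the Euclidean metric, and form

$$\mathcal V=\bigoplus_{j<j'}(P_j\otimes_{\mathbb R}P_{j'})\oplus\bigoplus_{l<l'}(P'_l\otimes_{\mathbb R}P'_{l'})\oplus\bigoplus_{(j,l)\in\Gamma}(P_j\otimes_{\mathbb R}P'_l)\oplus\bigoplus_jP_j^{\oplus p_j}\oplus\bigoplus_l(P'_l)^{\oplus q_l}.$$

Restricting the bilinear and linear forms in (i)–(iii) to the planes defines a smooth section $f_{B,C,D}$ of $\mathcal V$. Its zeros are the elements of $\Sigma(B,C,D)$, each with all $2^{2r}$ choices of orientations.

**The Euler number.** For complex line bundles $L,L'$ with first Chern classes $x,y$, we have

$$L\otimes_{\mathbb R}L'\cong(L\otimes_{\mathbb C}L')\oplus(L\otimes_{\mathbb C}\overline{L'}).$$

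This bundle is oriented, with Euler class $(x+y)(x-y)$. Thus $\mathcal V$ is oriented, with Euler class

$$\pm F(x_1^2,\dots,x_r^2,y_1^2,\dots,y_r^2)\prod_jx_j^{p_j}\prod_ly_l^{q_l}.$$

Since $\deg F=|\alpha|+|\beta|$, its real rank is

$$4\deg F+2\sum_jp_j+2\sum_lq_l=4r(b-2)=\dim\mathcal Q^{2r}.$$

By (8), only the monomial $\prod_jx_j^{b-2}\prod_ly_l^{b-2}$ contributes to the integral. Its coefficient is $\pm\kappa$, by the choice of $p_j$ and $q_l$. The Euler number is therefore $\pm2^{2r}\kappa$. Whenever $f_{B,C,D}$ is transverse, $\Sigma(B,C,D)$ is finite and has at least $|\kappa|$ elements.

**Transversality.** First let $B$ range over all matrices. Consider the derivative of $f$ at a zero, with respect to both the planes and $(B,C,D)$.

For $j<j'$, any $\varphi\in\operatorname{Hom}(P_{j'},P_j)$ is a tangent vector to $\mathcal Q$ at $P_{j'}$. It changes the $(j,j')$ component of $f$ by the form $(u,u')\mapsto\langle u,\varphi u'\rangle$, which is arbitrary. It changes no other component of type (i), because $P_j$ is orthogonal to the other planes of its family. The same holds for the $P'_l$. So moving the planes gives a surjection onto the components of type (i).

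Varying $(B,C,D)$ leaves those components unchanged. By (i), there are $R,R'\in O(b)$ such that rows $2j-1,2j$ of $R$ span $P_j$ and rows $2l-1,2l$ of $R'$ span $P'_l$. In these bases, the components of types (ii) and (iii) are distinct entries of

$$R'BR^\top,\qquad R'C,\qquad DR^\top. \tag{9}$$

They can thus be varied arbitrarily. The joint derivative is surjective, so $f_{B,C,D}$ is transverse for almost every $(B,C,D)$.

Finally, the set of nontransverse triples is closed, since $\mathcal Q^{2r}$ is compact. It is invariant under $(B,C,D)\mapsto(OB,OC,D)$ for $O\in O(b)$, as one sees by applying $O$ to every $P'_l$. Multiplication $O(b)\times\mathcal T_b\to GL_b(\mathbb R)$ is a diffeomorphism. Fubini's theorem now shows that the nontransverse triples with $B\in\mathcal T_b$ are null in that slice. ∎

## V. Estimates on the Number of Local Minima

### A. The Lower Bound

We place one copy of the preceding problem in every second weight matrix. Triangular zero patterns fix the neurons that supply $C$ and $D$, and they make the copies independent of one another.

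**Theorem 1 (Splitting of the flat minimum).** *Let $H\ge2$ and $k\ge2$. There is a set $Z$ of edges, depending only on the widths, such that $\mathcal O_Z(M)$ splits into at least $2^{\lfloor H/2\rfloor k^2/300}$ pieces for almost every $M\in\mathcal M_k$.*

*Proof.* As in Section III-A, assume that all hidden widths equal $k$.

For $k<3000$ we use Example-1, since $k!\ge2^{k^2/300}$ in this range. This is clear for $k=2$. For $3\le k\le3000$, we have $\log_2k!\ge k\log_2(k/\mathrm e)$, and the concave function $\log_2(k/\mathrm e)-k/300$ is positive at both endpoints.

Now let $k\ge3000$, $s=\lfloor k/30\rfloor$, $r=3s$ and $b=10s$. Divide $\{1,\dots,k\}$ into consecutive intervals $I_1,I_2,I_3$ of sizes $b$, $b$ and $b'=k-2b\ge b$.

**First group of zeros.** For $1\le i\le H$, put into $Z$ all positions of $\widehat W_i$ above the diagonal, except those in $I_2\times I_2$. The invertible matrices with this zero pattern form a block triangular group $\mathcal G\supset\mathcal T_k$, and

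$$\mathcal G\cap O(k)=\{\pm1\}^{b}\times O(b)\times\{\pm1\}^{b'}.$$

In (5), we have $R_1=\widehat W_1\widehat T_1^{-1}$ and $R_i=W_iR_{i-1}T_i^{-1}$ for $2\le i\le H$. By induction, $W$ has these zeros if and only if all of $R_1,\dots,R_H$ lie in $\mathcal G\cap O(k)$.

**Second group of zeros.** For even $i\le H$, write

$$T_i=\begin{pmatrix}*&0&0\\ C_i&B_i&0\\ *&D_i&*\end{pmatrix}.$$

Let $R$ and $R'$ be the middle blocks of $R_{i-1}$ and $R_i$. Up to signs of rows and columns, the blocks of $W_i$ at $I_2\times I_2$, $I_2\times I_1$ and $I_3\times I_2$ are the matrices (9) for $(B_i,C_i,D_i)$. Numbering rows and columns within each block, add the following positions to $Z$:

- in $I_2\times I_2$, rows $2l-1,2l$ of columns $2j-1,2j$, for each $(j,l)\in\Gamma$;
- in $I_2\times I_1$, the first $q_l$ entries of rows $2l-1,2l$, for each $l\le r$;
- in $I_3\times I_2$, the first $p_j$ entries of columns $2j-1,2j$, for each $j\le r$.

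Let $P_j$ be the span of rows $2j-1,2j$ of $R$, and let $P'_l$ be the span of rows $2l-1,2l$ of $R'$. Condition (i) is automatic, and the new zeros say exactly that (ii) and (iii) hold.

**The count.** Recording these planes gives a continuous map

$$\mathcal O_Z(M)\longrightarrow\prod_{i\le H,\ i\text{ even}}\Sigma(B_i,C_i,D_i). \tag{10}$$

Sign changes only negate rows of the $R_i$, so the map is invariant under them. It is also surjective. Mutually orthogonal planes can be completed to an orthonormal basis, the pairs $(R_{i-1},R_i)$ are disjoint for different even $i$, and the triples $(B_i,C_i,D_i)$ depend only on $M$.

The entries of $(B_i,C_i,D_i)$ that are not forced to vanish are among the coordinates of $T_i\in\mathcal T_k$. By Propositions 3 and 7, for almost every $M$ each factor in (10) is finite and has at least $|\kappa|$ elements. The fibers of (10) then split $\mathcal O_Z(M)$ into at least $|\kappa|^{\lfloor H/2\rfloor}$ pieces.

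Since $s\ge100$, we have $\log_2(9s)\le s/10$ and $k\le31s$. Proposition 6 gives

$$\log_2|\kappa|\ge3.7s^2-1\ge\frac{961s^2}{300}\ge\frac{k^2}{300}.\qquad∎$$

**Theorem 2 (Many local minima for almost all targets).** *Let $H\ge2$ and $k\ge2$, and let $Z$ be as in Theorem 1. Fix $\lambda>0$ and $X$ with $XX^\top$ invertible. For almost every $Y$ satisfying (R), the following hold for every $\Lambda^0$ satisfying (6).*

*(a) The set of global minimizers of $\mathcal L^{\Lambda^0}$ splits into at least $2^{\lfloor H/2\rfloor k^2/300}$ pieces.*

*(b) For almost every $\Lambda$ in some neighborhood of $\Lambda^0$, the function $\mathcal L^\Lambda$ has at least $2^{\lfloor H/2\rfloor k^2/300}$ nondegenerate local minima with pairwise different loss values and pairwise different end-to-end matrices. At most one of these minima is global.*

*Proof.* Apply Proposition 2, taking for $\mathcal E$ the exceptional set of Theorem 1. Equation (7) gives (a). Since $X$ has no zero row, $YX^\top$ has no zero entry for almost every $Y$. Proposition 5 gives (b). ∎

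**Remark 1.** Deleting the edges of $Z$ and using ordinary weight decay gives the same set of minimizers as (7). Under the assumptions of Theorem 2, this pruned network therefore attains the optimal regularized loss of the full network. Its global minima have at least $2^{\lfloor H/2\rfloor k^2/300}$ connected components, even modulo sign changes.

### B. An Upper Bound Whose Base Does Not Depend on the Depth

The base $2H+1$ in [1, Proposition 3] is the degree of the gradient equations. Treating the partial products of backpropagation as unknowns lowers this degree to three. Starting those products at the narrowest layer keeps the number of unknowns at most $2n$.

**Theorem 3.** *Let $H\ge1$, and choose $t$ with $d_t=k$. For all data and all positive $\Lambda$, the number of isolated complex stationary points of $\mathcal L^\Lambda$ is at most*

$$9^{\,k\sum_{i\ne t}d_i}\le9^n.$$

*Proof.* Introduce unknowns $A_i,G_i\in\mathbb C^{d_i\times k}$ for $0\le i\le H+1$, $i\ne t$. Put $A_t=I$ and $E=A_{H+1}A_0^\top XX^\top-YX^\top$. Impose one matrix equation for each new unknown:

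$$\begin{aligned}
i>t:&\quad A_i=W_iA_{i-1}, & G_i&=\begin{cases}W_{i+1}^\top G_{i+1},&i\le H,\\ EA_0,&i=H+1,\end{cases}\\[4pt]
i<t:&\quad A_i=W_{i+1}^\top A_{i+1}, & G_i&=\begin{cases}W_iG_{i-1},&i\ge1,\\ E^\top A_{H+1},&i=0.\end{cases}
\end{aligned}\tag{11}$$

These equations determine $(A,G)$ as a polynomial function of $W$, with $\mu(W)=A_{H+1}A_0^\top$. Let $\Lambda_i$ be the matrix of penalties of layer $i$. By (4), the gradient equations become

$$\Lambda_i\circ W_i=-G_iA_{i-1}^\top\quad(i>t),\qquad \Lambda_i\circ W_i=-A_iG_{i-1}^\top\quad(i\le t).$$

They express each weight as a polynomial of degree at most two in $(A,G)$. Substitution into (11) gives a square system of degree at most three in $2k\sum_{i\ne t}d_i$ unknowns. Its solutions correspond to the stationary points by mutually inverse polynomial maps, so isolated points correspond to isolated points. Bézout's theorem gives the first bound.

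For the second, use $kd_i\le d_{i-1}d_i$ when $i>t$ and $kd_i\le d_id_{i+1}$ when $i<t$. ∎

The bound $9^n$ is smaller than $(2H+1)^n$ for every $H\ge5$.

### C. The Order of Growth

**Corollary 1.** *Let $H\ge2$, let all widths equal $d\ge2$, and let $XX^\top$ be invertible. For almost every $Y$ and every $\varepsilon>0$, there is a nonempty open set of penalties with*

$$\max_e\lambda_e<\varepsilon,\qquad \frac{\max_e\lambda_e}{\min_e\lambda_e}<1+\varepsilon,$$

*on which $\mathcal L^\Lambda$ has at least $2^{n/1200}$ nondegenerate local minima with pairwise different loss values. No choice of data and positive penalties gives more than $9^n$ nondegenerate stationary points.*

*Proof.* Here $k=d$, $n=(H+1)d^2$ and $\lfloor H/2\rfloor\ge(H+1)/4$. Discard the exceptional targets of Theorem 2 for all rational $\lambda>0$, together with those for which $YX^\top$ is singular. This removes a null set.

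For any remaining $Y$, choose a rational $\lambda<\varepsilon/2$ satisfying (R). In (6), take $\lambda_e^0=(1+\delta)\lambda$ on $Z$, with $0<\delta<\min(1,\varepsilon)$. Theorem 2 gives a nearby $\Lambda$ with the required properties. They persist on an open set by the implicit function theorem.

A nondegenerate real stationary point is an isolated complex one, so Theorem 3 gives the last assertion. ∎

## VI. Conclusions and Discussion

*How far the bound can be improved.* For constant width $d\ge2$ and $H\ge2$, the logarithm of the Bézout bound of [1] can be lowered from order $n\log H$ to order $n$, and no further. It does not help to restrict attention to real points, to local minima, to generic data, or to small and nearly uniform penalties. Any method that lists all local minima must therefore produce $2^{\Omega(n)}$ of them on an open set of instances.

*The effect of breaking the symmetry.* For $X=I$, weight decay has at most $d+1$ locally minimal values [6]. Corollary 1 shows that, for almost every target, small and nearly uniform penalties can give $2^{\Omega(Hd^2)}$ of them. These minima come from one flat global minimum, so their loss values are close together. We claim no large gap in loss between them.

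*What remains open.* The constants in the two exponents are far apart, and we have not optimized them. The bounds need not match when some layers are much wider than the narrowest one. The construction uses a weight matrix between two hidden layers, so it does not cover $H=1$. Finally, the neighborhood in Theorem 2(b) depends on the data, and we do not estimate its size. Independent uniformly distributed penalties produce the behavior of Corollary 1 with positive probability, but we do not determine the number of local minima for a typical draw.

## References

[1] D. Mehta, T. Chen, T. Tang and J. D. Hauenstein, "The loss surface of deep linear networks viewed through the algebraic geometry lens," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, pp. 5664–5680, 2022. Statement numbers refer to arXiv:1810.07716.

[2] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, vol. 2, pp. 53–58, 1989.

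[3] K. Kawaguchi, "Deep learning without poor local minima," *NIPS*, 2016.

[4] A. Taghvaei, J. W. Kim and P. G. Mehta, "How regularization affects the critical points in linear networks," arXiv:1709.09625.

[5] L. Ziyin, B. Li and X. Meng, "Exact solutions of a deep linear network," arXiv:2202.04777.

[6] P. Chen, R. Jiang and P. Wang, "A complete loss landscape analysis of regularized deep matrix factorization," arXiv:2506.20344.

[7] A. Kamber and R. Parhi, "On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness," arXiv:2603.27072.

[8] N. Bottman, Y. Cooper and A. Lerario, "How regularization affects the geometry of loss functions," arXiv:2307.15744.

[9] A. Bharadwaj and S. Hoşten, "Complex critical points of deep linear neural networks," arXiv:2301.12651.

[10] P. Auer, M. Herbster and M. K. Warmuth, "Exponentially many local minima for single neurons," *NIPS*, 1995.

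[11] B. Yalcin, H. Zhang, J. Lavaei and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," arXiv:2110.10279.

[12] D. Lin, R. Sun and Z. Zhang, "On the landscape of one-hidden-layer sparse networks and beyond," arXiv:2009.07439.

[13] C. Okonek and A. Teleman, "Intrinsic signs and lower bounds in real algebraic geometry," arXiv:1112.3851.

[14] S. Finashin and V. Kharlamov, "Abundance of real lines on real projective hypersurfaces," *Int. Math. Res. Not.*, 2013.

[15] L. M. Fehér and Á. K. Matszangosz, "Real solutions of a problem in enumerative geometry," arXiv:1401.4638.

[16] N. Alon and M. Tarsi, "Colorings and orientations of graphs," *Combinatorica*, vol. 12, pp. 125–134, 1992.

[17] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[18] R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*. Springer, 1982.
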